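# Adaptive Minimax Rates for Local $L^1$-Deconvolution of Multivariate Distribution Functions over Anisotropic Smoothness Classes

Claude

*Autonomous unpublished manuscript*

**Abstract -** A distribution function on $\mathbb R^d$ is to be recovered from a sample observed with additive ordinary smooth errors of known law. The loss is the $L^1$-distance on the unit cube. For every fixed $d$, we find the exact order of the minimax risk, logarithms included, over sufficiently large balls of weighted anisotropic Hölder and Sobolev spaces. One estimator attains all these rates without knowing the smoothness. For $L^1$-Nikol'skii balls the order is exact outside a critical set of parameters, and is determined up to a power of $\log n$ on that set. Some dependent errors are allowed. When the error coordinates are independent and at least two have order above $1/2$, our rate is polynomially faster than the harmonic-mean rate recently stated to be minimax. In that case, the integrated deconvolution estimator with a band-limited kernel misses the minimax rate by a power of $n$, however its bandwidths are chosen.

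**Keywords:** adaptation, anisotropic smoothness, deconvolution, distribution functions, minimax lower bounds.

## 1. Introduction

The data are random vectors in $\mathbb R^d$ of the form

$$\boldsymbol Y_i=\boldsymbol X_i+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where

- the $\boldsymbol X_i$ are i.i.d., with *unknown* density $f$ and distribution function $F$;
- the $\boldsymbol\varepsilon_i$ are i.i.d., with *known* law $\mu_\varepsilon$, and independent of the $\boldsymbol X_i$.

Scricciolo [13] studied the estimation of $F$ in $L^1$-distance and asked for adaptive minimax rates on anisotropic Hölder or Sobolev scales. For $d\ge2$ the distance has to be localized, because over all of $\mathbb R^d$ the minimax risk is infinite (Proposition 1). We answer the question for the loss

$$\|\hat F-F\|_Q:=\int_Q|\hat F(\mathbf x)-F(\mathbf x)|\,d\mathbf x,\qquad Q=[0,1]^d.$$

### 1.1. Assumptions on the Noise

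Let $\mathcal B\subset[0,\infty)^d$ be a finite set such that, for each $j$, some $\boldsymbol\beta\in\mathcal B$ has $\beta_j>0$. Put

$$\Lambda(\mathbf t):=\max_{\boldsymbol\beta\in\mathcal B}\prod_{j=1}^d(1+|t_j|)^{\beta_j}.$$

We assume that the characteristic function $\varphi$ of $\mu_\varepsilon$ has no zeros, and write $r=1/\varphi$. For every $J\subset\{1,\dots,d\}$, including $J=\emptyset$, we assume that $\partial^Jr:=(\prod_{j\in J}\partial_j)r$ exists and is continuous, and that

$$|\varphi(\mathbf t)|\lesssim\frac1{\Lambda(\mathbf t)},\qquad|\partial^Jr(\mathbf t)|\lesssim\Lambda(\mathbf t)\prod_{j\in J}(1+|t_j|)^{-1}.\tag{2}$$

Two examples are the following.

- Errors with independent coordinates satisfying conditions (2)-(4) of [13], such as Laplace or gamma coordinates. Here $\mathcal B=\{\boldsymbol\beta\}$ is a single vector of orders.
- Multivariate Laplace errors, with $r(\mathbf t)=1+\mathbf t^{\mathrm T}\Sigma\mathbf t/2$ and $\Sigma$ positive definite. Here $\mathcal B=\{2\mathbf e_1,\dots,2\mathbf e_d\}$, where the $\mathbf e_j$ are the coordinate vectors.

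### 1.2. Assumptions on the Signal

Fix $\boldsymbol\alpha\in(0,\infty)^d$ and an integer $\kappa>\max_j\alpha_j$. Let $\Delta^\kappa_{h,j}$ be the difference of order $\kappa$ and step $h$ in the $j$th variable. Given a norm $\|\cdot\|_*$ and $q\in\{2,\infty\}$, set $\omega_j(f,u):=\sup_{|h|\le u}\|\Delta_{h,j}^\kappa f\|_*$ and

$$\|f\|_{\mathcal C}:=\|f\|_*+\sum_{j=1}^d\left\|\big(2^{l\alpha_j}\omega_j(f,2^{-l})\big)_{l\ge0}\right\|_{\ell^q}.\tag{3}$$

The class $\mathcal C$ consists of the probability densities on $\mathbb R^d$ with $\|f\|_{\mathcal C}\le M$. With $w(\mathbf x)=\prod_j(1+x_j^2)^{1/2}$, we consider

- the Hölder (Hölder-Zygmund) class $\mathcal H$, where $\|g\|_*=\|w^2g\|_\infty$ and $q=\infty$;
- the Sobolev class $\mathcal S$, where $\|g\|_*=\|wg\|_2$ and $q=2$;
- the Nikol'skii class $\mathcal N$, where $\|g\|_*=\|g\|_1$ and $q=\infty$.

The weights pass the smoothness of $f$ on to its marginals, since $\|g\|_1\lesssim\|wg\|_2\lesssim\|w^2g\|_\infty$. The lower bounds require $M>\|f_0\|_{\mathcal C}$, where $f_0=\pi^{-d}w^{-2}$ is the product Cauchy density.

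### 1.3. The Rates and Earlier Work

For $\boldsymbol\beta\in\mathcal B$, let $\rho(\boldsymbol\beta)\in(0,1/2]$ be the unique root of

$$2\rho+\sum_{j=1}^d\frac{\big((2\beta_j+1)\rho-1\big)_+}{\alpha_j}=1.\tag{4}$$

Equivalently,

$$\rho(\boldsymbol\beta)=\min_{J\subset\{1,\dots,d\}}\frac{1+\sum_{j\in J}1/\alpha_j}{2+\sum_{j\in J}(2\beta_j+1)/\alpha_j}.$$

Let $m(\boldsymbol\beta)$ be the number of *critical* coordinates, those with $(2\beta_j+1)\rho(\boldsymbol\beta)=1$. Put $\rho=\min_{\mathcal B}\rho(\boldsymbol\beta)$, and let $m$ be the largest $m(\boldsymbol\beta)$ among the minimizers. The rates are

$$v_n(\mathcal S)=n^{-\rho}(\log n)^{m\rho},\qquad v_n(\mathcal H)=v_n(\mathcal N)=\begin{cases}n^{-\rho},&m=0,\\ n^{-\rho}(\log n)^{1/2+(m-1)\rho},&m\ge1.\end{cases}\tag{5}$$

Theorems 1 and 2 show that these are the exact minimax orders, with one exception. For $\mathcal N$ with $m\ge1$ and $\rho<1/2$, the two bounds differ by a power of $\log n$.

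Univariate distribution function deconvolution is treated in [4], [6] and [9], Wasserstein deconvolution in [6] and [12], and anisotropic density deconvolution in [3]. The closest work is [14]. For independent error coordinates and Nikol'skii classes contained in ours, it states that the minimax $L^1$-rate is $n^{-\bar\rho}$ up to logarithms, where

$$\bar\rho=\Big(2+\sum_{j=1}^d\frac{(2\beta_j-1)_+}{\alpha_j+1}\Big)^{-1}.\tag{6}$$

If two of the $\beta_j$ exceed $1/2$, then $\bar\rho<\rho$ (Remark 1). Under our assumptions, (6) is then not the minimax exponent, whether the loss is integrated over $Q$ or over $\mathbb R^d$. For example, independent Laplace errors and $\alpha_j\equiv1$ give

$$\rho=\frac{d+1}{5d+2}>\frac15,\qquad\bar\rho=\frac2{3d+4}.$$

Theorem 3 shows that, in this example, $n^{-\bar\rho}$ is instead a lower bound for the integrated kernel estimator.

Several of our tools have precedents. Decompositions with a separate level for each coordinate are used for anisotropic smoothness in [11] and for functional deconvolution in [1]. Choosing the smallest element of a confidence ball is the idea of [7]. The heavy-tailed base density in the lower bound follows [8]. Lemma 1 is related to the volume estimates for bounded functions in [10], and its pigeonhole step is in the spirit of [15].

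### 1.4. Notations

The constants in $\lesssim$ and $\asymp$ may depend on $d,\boldsymbol\alpha,\kappa,M,\mu_\varepsilon$ and on fixed auxiliary functions, but not on $n$ or $f$. We put $L=\log_2n$ and $\mathcal Fg(\mathbf t)=\int e^{i\langle\mathbf t,\mathbf x\rangle}g(\mathbf x)\,d\mathbf x$. The spectrum of $g$ is the support of $\mathcal Fg$. The operator $I_J$ integrates from $-\infty$ to $x_j$ in each variable $j\in J$, and $I$ does so in all variables. Finally, $w_J=\prod_{j\in J}(1+x_j^2)^{1/2}$ and $|\mathbf l|=\sum_jl_j$.

### 1.5. Organization of the Paper

Section 2 constructs the adaptive estimator and bounds its risk. Section 3 contains the lower bounds. Section 4 lists the remaining questions.

## 2. Upper Bound

We split $F$ into blocks with one frequency level per coordinate, estimate each block without bias, and shrink it.

### 2.1. The Kernels

Fix a real even Schwartz function $\chi$ with $\mathcal F\chi=1$ on $[-1,1]$ and spectrum in $[-2,2]$. Let $\chi_0=\chi$ and

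$$\chi_l(x)=2^l\chi(2^lx)-2^{l-1}\chi(2^{l-1}x),\qquad l\ge1.$$

For $l\ge1$, the primitive of $\chi_l$ is $H(2^l\cdot)$, where $H$ is a Schwartz function with spectrum in $\{1/2\le|t|\le2\}$. For $\mathbf l\in\mathbb N_0^d$ and $J=J(\mathbf l)=\{j:l_j=0\}$, put

$$\chi_{\mathbf l}(\mathbf x)=\prod_j\chi_{l_j}(x_j),\qquad K_{\mathbf l}(\mathbf x)=\prod_{j\in J}\chi(x_j)\prod_{j\notin J}H(2^{l_j}x_j).$$

Let $W$ be the $d$th tensor power of a real Schwartz function that is at least $1$ on $[0,1]$ and has spectrum in $[-1/4,1/4]$. The blocks of $F$ are

$$G_{\mathbf l}:=W\cdot(F*\chi_{\mathbf l})=W\cdot I_J(f*K_{\mathbf l}).$$

Let $P_{\mathbf l}$ be convolution with the sum of the $\chi_{\mathbf l'}$ over $\max_j|l_j'-l_j|\le2$. Then $P_{\mathbf l}G_{\mathbf l}=G_{\mathbf l}$, and the $P_{\mathbf l}$ are uniformly bounded on $L^1$. Their symbols have bounded overlap, so

$$\Big\|\sum_{\mathbf l}P_{\mathbf l}g_{\mathbf l}\Big\|_2^2\lesssim\sum_{\mathbf l}\|g_{\mathbf l}\|_2^2.\tag{7}$$

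Bounding $|I_Jg|$ by the integral of $|g|$ over the variables in $J$, and using the Cauchy-Schwarz inequality, we also get

$$\|W\cdot I_Jg\|_1\lesssim\|g\|_1,\qquad\sup_{\mathbf y}\|W\cdot(I_Jg)(\cdot-\mathbf y)\|_2\lesssim\|w_Jg\|_2.\tag{8}$$

### 2.2. The Distribution Function Estimator

Define $\tilde K_{\mathbf l}$ by $\mathcal F\tilde K_{\mathbf l}=r\,\mathcal FK_{\mathbf l}$, and set

$$Z_{\mathbf y}:=W\cdot(I_J\tilde K_{\mathbf l})(\cdot-\mathbf y),\qquad\tilde G_{\mathbf l}:=\frac1n\sum_{i=1}^nZ_{\boldsymbol Y_i}.$$

Since $\tilde K_{\mathbf l}*\mu_\varepsilon=K_{\mathbf l}$, we have $\mathrm E\tilde G_{\mathbf l}=G_{\mathbf l}$. Put

$$\sigma_{\mathbf l}=n^{-1/2}\max_{\boldsymbol\beta\in\mathcal B}2^{\sum_j(\beta_j-1/2)l_j},\qquad\tau_{\mathbf l}=2C_0\sigma_{\mathbf l}.$$

The constant $C_0$ is fixed below and depends only on $\mu_\varepsilon$, $\chi$ and $W$.

If $\|\tilde G_{\mathbf l}\|_2\le\tau_{\mathbf l}$, let $G^*_{\mathbf l}=0$. Otherwise let

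$$G^*_{\mathbf l}=\operatorname{sign}(\tilde G_{\mathbf l})\,(|\tilde G_{\mathbf l}|-\lambda)_+,$$

with $\lambda>0$ chosen so that $\|\tilde G_{\mathbf l}-G^*_{\mathbf l}\|_2=\tau_{\mathbf l}$. This function has the least $L^1$-norm in the ball $\{g:\|g-\tilde G_{\mathbf l}\|_2\le\tau_{\mathbf l}\}$. Indeed, $z=(\tilde G_{\mathbf l}-G^*_{\mathbf l})/\lambda$ satisfies $|z|\le1$, and every $g$ in the ball satisfies $\|g\|_1\ge\langle z,g\rangle\ge\langle z,G^*_{\mathbf l}\rangle=\|G^*_{\mathbf l}\|_1$.

On $Q$, the estimator is

$$\hat F_n:=\frac1W\sum_{\max_jl_j\le L}P_{\mathbf l}G^*_{\mathbf l}.\tag{9}$$

It does not depend on $\boldsymbol\alpha$, on $M$ or on the class.

### 2.3. Rates of Convergence

**Theorem 1.** *In model* (1), *assume* (2), *and let $\boldsymbol\alpha\in(0,\infty)^d$, $M>0$ and $n\ge2$. For $\mathcal C=\mathcal H$ and $\mathcal C=\mathcal S$,*

$$\sup_{f\in\mathcal C}\mathrm E\|\hat F_n-F\|_Q\lesssim v_n(\mathcal C).$$

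*The same holds for $\mathcal C=\mathcal N$ if $m=0$ or $\rho=1/2$. In the remaining case, the maximal risk over $\mathcal N$ is $O(n^{-\rho}(\log n)^m)$.*

**Proof.**

*Bounding the stochastic error*

Condition (2) and Plancherel's theorem give

$$\Big\|\tilde K_{\mathbf l}\prod_j(1+2^{l_j}|x_j|)\Big\|_2\lesssim\sqrt n\,\sigma_{\mathbf l}.$$

By (8), $\|Z_{\mathbf y}\|_2\lesssim\sqrt n\,\sigma_{\mathbf l}$. The same bound holds for $(1+2^{l_j}|x_j-y_j|)Z_{\mathbf y}$ when $l_j\ge1$. For such $j$, it follows that

$$|\langle Z_{\mathbf y},Z_{\mathbf y'}\rangle|\lesssim\frac{n\sigma_{\mathbf l}^2}{1+2^{l_j}|y_j-y'_j|}.$$

Since $\varphi(t\mathbf e_j)$ decays polynomially, there is $c>0$ such that, for $\lambda\ge1$,

$$\mathrm E\frac1{1+\lambda^2(Y_{1,j}-Y_{2,j})^2}\le\frac1{2\lambda}\int e^{-|t|/\lambda}|\varphi(t\mathbf e_j)|^2dt\lesssim\lambda^{-c}.$$

Take $j$ with $l_j$ maximal. Bounding an operator norm by the Hilbert-Schmidt norm, and decreasing $c$, we obtain

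$$\sup_{\|h\|_2\le1}\mathrm E\langle h,Z_{\boldsymbol Y_1}\rangle^2\le\big(\mathrm E\langle Z_{\boldsymbol Y_1},Z_{\boldsymbol Y_2}\rangle^2\big)^{1/2}\lesssim n\sigma_{\mathbf l}^22^{-c|\mathbf l|}.\tag{10}$$

We use Talagrand's inequality in the following form [2]. Let $\xi$ be the centred average of $n$ independent copies of a random element $Z$ of a separable Hilbert space. Suppose that $\|Z\|\le b$ and that $\mathrm E\langle h,Z\rangle^2\le v$ for all unit vectors $h$. Then, with probability at least $1-e^{-t}$,

$$\|\xi\|\le C\big(\mathrm E\|\xi\|+\sqrt{vt/n}+bt/n\big),$$

where $C$ is universal.

Apply this to $\xi_{\mathbf l}=\tilde G_{\mathbf l}-G_{\mathbf l}$, for which $\mathrm E\|\xi_{\mathbf l}\|_2^2\lesssim\sigma_{\mathbf l}^2$, with $t_{\mathbf l}=\min(2^{c|\mathbf l|},\sqrt n)$. By (10), we can fix $C_0$ so that

$$\mathrm P(\|\xi_{\mathbf l}\|_2>\tau_{\mathbf l}/2)\le e^{-t_{\mathbf l}}.$$

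*An oracle inequality*

Call $\mathbf l$ good if $\|\xi_{\mathbf l}\|_2\le\tau_{\mathbf l}/2$. For a good index, $G_{\mathbf l}$ lies in the ball defining $G^*_{\mathbf l}$. If also $\|G_{\mathbf l}\|_2\le\tau_{\mathbf l}/2$, then $G^*_{\mathbf l}=0$. Good indices therefore satisfy

$$\|G^*_{\mathbf l}-G_{\mathbf l}\|_1\le2\|G_{\mathbf l}\|_1,\qquad\|G^*_{\mathbf l}-G_{\mathbf l}\|_2\lesssim\min(\sigma_{\mathbf l},\|G_{\mathbf l}\|_2).$$

For every index, $\|G^*_{\mathbf l}-G_{\mathbf l}\|_2\le\tau_{\mathbf l}+\|\xi_{\mathbf l}\|_2$. The indices in (9) that are not good thus contribute at most $C\sum\sigma_{\mathbf l}e^{-t_{\mathbf l}/2}\lesssim n^{-1/2}$ to the risk. By (8), $\|G_{\mathbf l}\|_1\lesssim2^{-|\mathbf l|}$. Since $WF=\sum_{\mathbf l}G_{\mathbf l}$, the blocks omitted from (9) contribute $O(1/n)$.

Summing the good indices by the triangle inequality or by (7), we find that, for both $p=1$ and $p=2$,

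$$\mathrm E\|\hat F_n-F\|_Q\lesssim n^{-1/2}+\Big(\sum_{\max_jl_j\le L}\min(\sigma_{\mathbf l},\|G_{\mathbf l}\|_p)^p\Big)^{1/p}.\tag{11}$$

*Bounding the blocks*

Put $s(\mathbf l)=\max_j\alpha_jl_j$ and $b_{\mathbf l}=2^{-|\mathbf l|-s(\mathbf l)}$. Since $e^{-it}\ne1$ on the spectrum of $H$, the function $H$ is the $\kappa$th difference, with step $1$, of a Schwartz function. For $l_j\ge1$ we can move this difference onto $f$. By (8), this gives $\|G_{\mathbf l}\|_1\lesssim2^{-|\mathbf l|}\omega_j(f,2^{-l_j})$. Hence $\|G_{\mathbf l}\|_1\lesssim b_{\mathbf l}$ on $\mathcal N$.

For $\mathcal H$ and $\mathcal S$, fix $J$, a coordinate $j\notin J$ and a level $l\ge1$. Convolution with $\chi$ in the variables of $J$ is bounded for the norm $\|w_J\,\cdot\|_2$. In the variables outside $J\cup\{j\}$, apply Plancherel's theorem and the bound $\sum_{l'\ge1}|\mathcal FH(2^{-l'}t)|^2\lesssim1$. Using (8) and summing over $J$, we get

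$$\sum_{\mathbf l:\,l_j=l}4^{|\mathbf l|}\|G_{\mathbf l}\|_2^2\lesssim\omega_j(f,2^{-l})^2.$$

Also $\|G_{\mathbf 0}\|_2\lesssim1$. Consequently, the numbers

$$c_\nu:=\Big(\sum_{\lfloor s(\mathbf l)\rfloor=\nu}\|G_{\mathbf l}\|_2^2/b_{\mathbf l}^2\Big)^{1/2}\quad\text{satisfy}\quad\|(c_\nu)_{\nu\ge0}\|_{\ell^q}\lesssim1.\tag{12}$$

*Summing over the levels*

The sum in (11) is at most the total of the corresponding sums for the individual $\boldsymbol\beta\in\mathcal B$. We may therefore treat one $\boldsymbol\beta$, and write $\rho,m$ for $\rho(\boldsymbol\beta),m(\boldsymbol\beta)$.

If $\rho=1/2$, then all $\beta_j\le1/2$ and $\sum\sigma_{\mathbf l}^p\lesssim L^mn^{-p/2}$. When this holds for every $\boldsymbol\beta\in\mathcal B$, the choice $p=2$ proves the theorem for all three classes. Otherwise this contribution is negligible.

Let $\rho<1/2$ and $\gamma_j=(2\beta_j+1)\rho-1$. Define

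$$S=\{j:\gamma_j>0\},\qquad T=\{j:\gamma_j=0\},\qquad O=\{j:\gamma_j<0\},$$

$$A=\sum_{j\in S}\frac1{\alpha_j},\qquad B=\sum_{j\in S}\frac{2\beta_j+1}{\alpha_j}.$$

Equation (4) reads $1-2\rho=\sum_S\gamma_j/\alpha_j$. It yields the identity

$$\sigma_{\mathbf l}^{2\rho}b_{\mathbf l}^{1-2\rho}=n^{-\rho}\,2^{-\sum_S\gamma_j(s(\mathbf l)/\alpha_j-l_j)-\sum_O|\gamma_j|l_j}.\tag{13}$$

Put $\nu=\lfloor s(\mathbf l)\rfloor$ and $k=\sum_Tl_j$. Let $y_j=\lfloor(\nu+1)/\alpha_j\rfloor-l_j\ge0$ for $j\in S$, and $y_j=l_j$ for $j\in O$. The index $\mathbf l$ is determined by $\nu$, $\mathbf y$ and $(l_j)_{j\in T}$. The right side of (13) is $O(n^{-\rho}2^{-c|\mathbf y|})$. For fixed $(\mathbf y,k)$, the number $b_{\mathbf l}$ is proportional to $2^{-(1+A)\nu}$, up to bounded factors.

Let $N\ge1$, $a=1/(2\rho)-1>0$ and $z=(N/n)^\rho2^{-c|\mathbf y|}$. By (13),

$$\min(\sqrt N\sigma_{\mathbf l},b_{\mathbf l})\lesssim z\min\big((z/b_{\mathbf l})^a,\ b_{\mathbf l}/z\big).$$

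Summing geometric series in $\nu$ and then in $\mathbf y$ gives

$$\sum\min(\sqrt N\sigma_{\mathbf l},b_{\mathbf l})^p\lesssim(N/n)^{\rho p}.\tag{14}$$

Here the sum runs over any set of indices with a common $k$ and distinct pairs $(\nu,\mathbf y)$.

For $\mathcal N$, apply (14) with $N=p=1$ to each of the $O(L^m)$ values of $(l_j)_{j\in T}$. This bounds (11) by $Cn^{-\rho}L^m$.

For $\mathcal H$, take $p=2$. If $m=0$, then (12) and (14) with $N=1$ suffice. If $m\ge1$, group the indices by $(\nu,\mathbf y,k)$. A group has $O(N)$ members, where $N=L^{m-1}$. On a group, $\sigma_{\mathbf l}$ is constant and $b_{\mathbf l}$ varies by a factor of at most $2$. By (12), the group contributes $O(\min(N\sigma_{\mathbf l}^2,b_{\mathbf l}^2))$. There are $O(L)$ values of $k$, so (14) bounds the sum in (11) by $CL(N/n)^{2\rho}\asymp v_n(\mathcal H)^2$.

For $\mathcal S$, take $p=2$ and $v=(L^m/n)^\rho$. By (12), the indices with $b_{\mathbf l}\le v$ contribute $O(v^2)$. By (13), $\sigma_{\mathbf l}\lesssim n^{-1/2}2^{-c|\mathbf y|}b_{\mathbf l}^{-a}$. Hence the other indices contribute $O(L^mn^{-1}v^{-2a})=O(v^2)$. □

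**Remark 1.** Let $\mathcal B=\{\boldsymbol\beta\}$ and $x_j=(\gamma_j)_+/\alpha_j$, so that $\sum_jx_j=1-2\rho$. If $x_j>0$, then $(2\beta_j-1)\rho=\alpha_jx_j+\sum_{j'}x_{j'}$. Therefore

$$x_j\le\rho\,\frac{(2\beta_j-1)_+}{\alpha_j+1}\qquad\text{for all }j.$$

When $\beta_j>1/2$, this is strict unless $x_j$ is the only positive term. If two orders exceed $1/2$, summation gives $\bar\rho<\rho$.

**Remark 2.** Critical coordinates occur in simple models. Take $d=2$, a Laplace error in the first coordinate, an independent exponential error in the second, and $\alpha_1=2$. For every $\alpha_2$, the rates (5) are $n^{-1/3}\sqrt{\log n}$ over $\mathcal H$ and $(\log n/n)^{1/3}$ over $\mathcal S$.

## 3. Lower Bounds

### 3.1. Arbitrary Estimators

**Theorem 2.** *In model* (1), *assume* (2). *Let $\mathcal C\in\{\mathcal H,\mathcal S,\mathcal N\}$, with $\boldsymbol\alpha\in(0,\infty)^d$ and $M>\|f_0\|_{\mathcal C}$. Then*

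$$\liminf_{n\to\infty}\ v_n(\mathcal C)^{-1}\inf_{\hat F}\sup_{f\in\mathcal C}\mathrm E\|\hat F-F\|_Q>0,$$

*where the infimum is over all estimators.*

Fix $\boldsymbol\beta\in\mathcal B$ attaining $(\rho,m)$, and define $S,T,O,A,B$ as above, also when $\rho=1/2$. Then $\rho(2+B)=1+A$. The $m$ coordinates in $T$ share an order $\beta_*$, with $2\beta_*+1=1/\rho$. Write

$$\|g\|_{-\boldsymbol\beta}^2=\int|\mathcal Fg(\mathbf t)|^2\prod_j(1+|t_j|)^{-2\beta_j}d\mathbf t.$$

A scalar subscript means that all the exponents are equal.

We use a compactly supported orthonormal wavelet $\psi\in C^{\kappa+1}$ with more than $\max_j\beta_j$ vanishing moments [5]. For $l\ge0$, scaling gives

$$\|\psi'(2^l\cdot-a)\|_{-\beta_j}^2\lesssim2^{-(2\beta_j+1)l}.\tag{15}$$

Call $\psi(2^l\cdot-a)$, $a\in\mathbb Z$, *admissible of level $l$* if it is supported in $[0,1]$. For $l\ge l_0$, the number of such functions is of order $2^l$.

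For $m\ge1$, let $\psi_1,\dots,\psi_D$ be the tensor products of $m$ admissible functions whose levels are at least $l_0$ and add up to $k$. Thus $D\asymp2^kk^{m-1}$ for large $k$. For $\theta\in\{-1,1\}^D$, put

$$U_\theta=(2^k/D)^{1/2}\sum_{a=1}^D\theta_a\psi_a.$$

These sums are not uniformly bounded when $m\ge2$, which is an obstacle in the Hölder class. Truncation creates low frequencies that the data could detect. The next lemma controls those frequencies at a small cost in entropy.

**Lemma 1.** *Let $m\ge1$ and $0<\delta<1/8$. For all large $k$, there is a set $\Theta_k\subset\{-1,1\}^D$ with $\log|\Theta_k|\ge(\log2-\delta)D$, and there are functions $g_\theta$, $\theta\in\Theta_k$, with the following properties. A bar denotes the average over $\Theta_k$.*

*(a) Each $g_\theta$ is supported in $[0,1]^m$, has integral zero, and satisfies $\|\partial_j^pg_\theta\|_\infty\le C_\delta4^{kp}$ for $0\le p\le\kappa$.*

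*(b) We have $\|U_\theta\|_4\le C$ and $\|g_\theta\|_{-\beta_*}\le C2^{-\beta_*k}$, with $C$ independent of $\delta$.*

*(c) On $[0,1]^m$, $2^kIg_\theta=U_\theta-\bar U+e_\theta$, where $\bar e=0$ and $\|e_\theta\|_{L^2([0,1]^m)}\le\delta$.*

**Proof.** Let $u_\theta=2^{-k}\partial_1\cdots\partial_mU_\theta$. Each point lies in the supports of $O(k^{m-1})$ of the $\psi_a$. For independent uniform signs, Khintchine's inequality and (15) give

$$\mathrm E\big[\|U_\theta\|_4^4+\|u_\theta\|_4^4+4^{\beta_*k}\|u_\theta\|_{-\beta_*}^2\big]\le C.$$

Keep the sign vectors for which the bracket is at most $2C$. They form at least half of all sign vectors. For $\Gamma\ge1$, put

$$R_\theta=\Gamma\sin(u_\theta/\Gamma)-u_\theta.$$

Then $|R_\theta|\le u_\theta^2/\Gamma$, so $\|R_\theta\|_2\lesssim1/\Gamma$.

Write $\Pi(\mathbf z)=\prod_j(1+|z_j|)$. A function $R$ supported in $[0,1]^m$ equals its $2\pi$-periodic Fourier series times a fixed smooth cutoff. Hence

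$$\|R\|_{-b}^2\lesssim\sum_{\mathbf z\in\mathbb Z^m}\Pi(\mathbf z)^{-2b}|\mathcal FR(\mathbf z)|^2,\qquad b\in\{1,\beta_*\}.$$

Let $b_0=\beta_*+2$ and fix a large integer $\nu_0$. Choose $\Gamma$, independently of $k$, so that every sequence $(\mathcal FR_\theta(\mathbf z))_{\mathbf z}$ has $\ell^2$-norm at most $2^{-b_0\nu_0}$.

For $\nu_0\le\nu\le k$, the shell $\{2^{k-\nu-1}<\Pi(\mathbf z)\le2^{k-\nu}\}$ contains $O(2^{-\nu}D)$ lattice points. The unit ball of the sequences on this shell can be divided into $\exp(C\nu2^{-\nu}D)$ sets of diameter at most $2^{-b_0\nu}$. Classify the retained $\theta$ according to the set containing the coefficients of $R_\theta$ on each shell. There are at most $\exp(C\nu_02^{-\nu_0}D)$ classes.

Let $\Theta_k$ be the largest class. It has the required size if $\nu_0$, and then $k$, is large. For $\theta\in\Theta_k$ and $b\in\{1,\beta_*\}$,

$$2^{bk}\|R_\theta-\bar R\|_{-b}\lesssim2^{(b-b_0)\nu_0}+\sum_{\nu\ge\nu_0}2^{(b-b_0)\nu}\lesssim2^{-\nu_0}.\tag{16}$$

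The first term accounts for the frequencies with $\Pi(\mathbf z)>2^{k-\nu_0}$.

Fix a smooth density $\zeta$ supported in $[0,1]^m$, and define

$$g_\theta=(u_\theta-\bar u)+(R_\theta-\bar R)-\zeta\int(R_\theta-\bar R).$$

Since $|\int(R_\theta-\bar R)|\lesssim\|R_\theta-\bar R\|_{-b}$, the last term also obeys the bound in (16). This proves (b).

For functions supported in $[0,1]^m$, the operator $I$ agrees on that cube with convolution with its indicator. So $\|IR\|_{L^2([0,1]^m)}\lesssim\|R\|_{-1}$, and (16) proves (c) for large $\nu_0$.

Finally, the first two terms of $g_\theta$ add up to $\Gamma\sin(u_\theta/\Gamma)$ minus its average. The chain rule and $\|\partial_j^pu_\theta\|_\infty\lesssim k^{(m-1)/2}2^{kp}$ give (a). □

**Proof of Theorem 2.**

*Two preliminary bounds*

Let $f,f'\ge f_0/2$ be densities whose difference $g$ is supported in $Q$. Then $f'*\mu_\varepsilon\gtrsim w^{-2}$. Differentiating $\varphi=1/r$ and using (2) gives $|\partial^J\varphi|\lesssim1/\Lambda$. By Plancherel's theorem,

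$$\chi^2(f*\mu_\varepsilon;f'*\mu_\varepsilon)\lesssim\sum_J\|\partial^J(\varphi\,\mathcal Fg)\|_2^2\lesssim\sum_J\Big\|g\prod_{j\in J}x_j\Big\|_{-\boldsymbol\beta}^2\lesssim\|g\|_{-\boldsymbol\beta}^2.\tag{17}$$

The last step uses that multiplication by a fixed $C_c^\infty$ function is bounded for $\|\cdot\|_{-\boldsymbol\beta}$.

Next, suppose that functions $h_k$ supported in $Q$ satisfy $\|\partial_j^ph_k\|_\infty\le a_k\lambda_k^p$ for $p\in\{0,\kappa\}$, with $\lambda_k\ge1$. Then

$$\omega_j(h_k,2^{-l})\lesssim a_k\min\big(1,(2^{-l}\lambda_k)^\kappa\big).\tag{18}$$

Thus the $j$th summand of (3) for $\sum_kh_k$ is $O(\sum_ka_k\lambda_k^{\alpha_j})$. If each interval $[2^l,2^{l+1}]$ contains a bounded number of the $\lambda_k$, Young's inequality improves this to $O(\|(a_k\lambda_k^{\alpha_j})_k\|_{\ell^q})$.

*The hypotheses*

We choose small constants $c_0$, $\delta$ and $\eta$, in this order, and then take $n$ large.

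If $m\ge1$, let $k$ run over the $K\asymp L$ integers in $[c_0L,2c_0L]$, and put $N=L^{m-1}$. If $m=0$, use only $k=0$, with $K=N=D=1$, $\Theta_0=\{-1,1\}$, $g_\theta=U_\theta=\theta$ and $e_\theta=0$. In both cases,

$$D\asymp N2^k,\qquad v_n:=v_n(\mathcal C)\asymp K^{1/2-1/q}(NK^{2/q}/n)^\rho.$$

Define $s_k$ and $a_k$ by

$$2^{(2+B)s_k+k/\rho}=\frac n{NK^{2/q}},\qquad a_k=\eta K^{-1/q}2^{-s_k}.\tag{19}$$

Let $\psi_{k,c}$, indexed by $c$, be the tensor products of admissible functions in the variables outside $T$. Their levels are $\lceil s_k/\alpha_j\rceil$ for $j\in S$ and $l_0$ for $j\in O$. Let $\psi'_{k,c}$ be the same products with $\psi'$ in place of $\psi$. An empty product equals $1$. For $\theta_{k,c}\in\Theta_k$, set

$$f_{\boldsymbol\theta}=f_0+\sum_ka_k\sum_c\psi'_{k,c}\otimes g_{\theta_{k,c}},$$

where $g_{\theta_{k,c}}$ acts on the variables in $T$.

For small $c_0$, we have $s_k\ge L/(4+2B)$. The perturbation is supported in $Q$, has integral zero and tends to zero uniformly. So $f_{\boldsymbol\theta}$ is a density and $f_{\boldsymbol\theta}\ge f_0/2$.

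In a direction $j\notin S$, apply (18) with $\lambda_k\asymp4^k$. The sum $\sum_ka_k4^{k\alpha_j}$ tends to zero if $c_0$ is small. In a direction $j\in S$, take $\lambda_k\asymp2^{s_k/\alpha_j}$. The $s_k$ form an arithmetic progression with step $-1/(1+A)$, so the $\ell^q$ bound applies and is $O(C_\delta\eta)$. Hence $f_{\boldsymbol\theta}\in\mathcal C$ for small $\eta$.

*The information in the sample*

Draw the $\theta_{k,c}$ independently and uniformly. Changing one of them changes the law of $\boldsymbol Y_1$. By (15), (17), (19) and Lemma 1(b), the resulting $\chi^2$-divergence is at most

$$Ca_k^2\,2^{-Bs_k-(1/\rho-1)k}\lesssim\eta^2D/n.$$

By independence, the mutual information between $\theta_{k,c}$ and the sample is at most the conditional information given all the other vectors. It is therefore at most $C\eta^2D\le\delta D$. So the conditional entropy of $\theta_{k,c}$ given the sample is at least $(\log2-2\delta)D$.

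Let $p_a$ be the posterior probability that the $a$th sign of $\theta_{k,c}$ equals $1$. Subadditivity of entropy and Pinsker's inequality give $\sum_a\mathrm E(p_a-1/2)^2\le\delta D$. Let $\boldsymbol\theta'$ be a draw from the posterior, independent of $\boldsymbol\theta$ given the sample. The expected number of signs at which $\theta_{k,c}$ and $\theta'_{k,c}$ differ is

$$\sum_a\mathrm E[2p_a(1-p_a)]\ge(1/2-2\delta)D\ge D/4.\tag{20}$$

*The separation in $L^1$*

By Lemma 1(c), $F_{\boldsymbol\theta}-If_0=\Phi_{\boldsymbol\theta}+\Xi_{\boldsymbol\theta}$ on $Q$, where

$$\Phi_{\boldsymbol\theta}=\sum_{k,c}z_k\,\psi_{k,c}\otimes(U_{\theta_{k,c}}-\bar U),\qquad\Xi_{\boldsymbol\theta}=\sum_{k,c}z_k\,\psi_{k,c}\otimes e_{\theta_{k,c}}.$$

Here, by (19) and the relation $\rho(2+B)=1+A$,

$$z_k\asymp a_k2^{-As_k-k}\asymp\eta v_n/\sqrt K.$$

The constants from here on depend on neither $\delta$ nor $\eta$. Orthogonality of the wavelets and (20) give

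$$\mathrm E\|\Phi_{\boldsymbol\theta}-\Phi_{\boldsymbol\theta'}\|_2^2\gtrsim\sum_kz_k^2\asymp(\eta v_n)^2.$$

Within each of $\Phi_{\boldsymbol\theta}$ and $\Xi_{\boldsymbol\theta}$, the summands are independent and centred. Such variables satisfy $\mathrm E(\sum X)^4\le3(\sum(\mathrm EX^4)^{1/2})^2$. Using $\sum_c\psi_{k,c}^2\lesssim1$, Minkowski's inequality and Lemma 1, we obtain

$$\mathrm E\|\Phi_{\boldsymbol\theta}\|_4^4\lesssim(\eta v_n)^4,\qquad\mathrm E\|\Xi_{\boldsymbol\theta}\|_{L^2(Q)}^2\lesssim(\delta\eta v_n)^2.$$

The same bounds hold for $\boldsymbol\theta'$, which has the same law. Apply Hölder's inequality in the form $\mathrm E\|g\|_2^2\le(\mathrm E\|g\|_1)^{2/3}(\mathrm E\|g\|_4^4)^{1/3}$ to $g=\Phi_{\boldsymbol\theta}-\Phi_{\boldsymbol\theta'}$, which is supported in $Q$. It follows that

$$\mathrm E\|F_{\boldsymbol\theta}-F_{\boldsymbol\theta'}\|_Q\ge(c_1-C\delta)\eta v_n\ge c_1\eta v_n/2$$

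for some $c_1>0$ and small $\delta$. By the triangle inequality, the left side is at most twice the Bayes risk of any estimator. □

**Remark 3.** Remark 3 of [13] raises the possibility that independence of the signal coordinates changes the rate. On $\mathcal N$ it can. Let $\mathcal B=\{\boldsymbol\beta\}$ and let $f$ be a product density. Apply Theorem 1 to each coordinate, truncate the estimates to $[0,1]$ and multiply them. Up to logarithms, this attains the exponent

$$\min\Big\{\frac12,\ \min_j\frac{\alpha_j+1}{2\alpha_j+2\beta_j+1}\Big\}.$$

By (4), this exceeds $\rho$ whenever $S$ has at least two elements.

### 3.2. Integrated Kernel Estimators

Let $\varphi_K$ be a fixed Lipschitz function supported in $[-1,1]^d$, with $\varphi_K(\mathbf 0)=1$. Let $\varphi_n$ be the empirical characteristic function of the sample. For $\mathbf h\in(0,\infty)^d$, define $\hat f_{\mathbf h}$ by

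$$\mathcal F\hat f_{\mathbf h}(\mathbf t)=\varphi_n(\mathbf t)\,r(\mathbf t)\,\varphi_K(h_1t_1,\dots,h_dt_d).$$

Let $\hat F_{\mathbf h}$ be any locally integrable function with $\partial_1\cdots\partial_d\hat F_{\mathbf h}=\hat f_{\mathbf h}$. This covers the estimator of [13] and its versions with higher-order kernels. It does not cover a subsequent projection onto distribution functions.

**Theorem 3.** *Assume* (2) *with $\mathcal B=\{\boldsymbol\beta\}$ and at least two $\beta_j>1/2$. Let $\mathcal C$ be as in Theorem 2. There are $\rho'<\rho$ and $c>0$ with the following property. For every large $n$ there is $f\in\mathcal C$ such that, on an event of probability at least $c$,*

$$\|\hat F_{\mathbf h}-F\|_Q\ge cn^{-\rho'}\qquad\text{for all }\mathbf h\in(0,\infty)^d.$$

*If no $\beta_j$ lies in $(1/2,1)$, one can take $\rho'=\bar\rho$.*

**Proof.**

*Choice of the frequencies*

Consider the convex function

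$$\pi(\mathbf u)=\max\Big\{\frac12-\sum_j\Big(\beta_j-\frac12\Big)u_j,\ \max_j(\alpha_j+1)u_j\Big\}.$$

Put

$$\bar u_j=\frac{\bar\rho}{\alpha_j+1}1_{\{\beta_j>1/2\}},\qquad u_j^*=\frac1{(2+B)\alpha_j}1_{\{j\in S\}}.$$

Then $\pi(\bar{\mathbf u})=\bar\rho$, $\pi(\mathbf u^*)=\rho$ and $\sum_ju^*_j<1$. Choose $\mathbf u=t\bar{\mathbf u}+(1-t)\mathbf u^*$ with $0<t\le1$ and $\sum_ju_j\le1$. By Remark 1, $\rho':=\pi(\mathbf u)<\rho$. If no $\beta_j$ lies in $(1/2,1)$, we take $t=1$, since then $\sum_j\bar u_j\le\sum_j(2\beta_j-1)\bar u_j<1$. Note that $u_j>0$ exactly when $\beta_j>1/2$.

Let $\lambda_j=n^{u_j}$ and $\Omega_j=2\lambda_j/\eta$, with a small $\eta>0$ to be fixed. Take a nonzero real $\zeta\in C_c^\infty((0,1)^d)$, and set

$$f=f_0+c'\sum_j\Omega_j^{-\alpha_j-1}\,\partial_j\big(\zeta(\mathbf x)\sin(\Omega_jx_j)\big).$$

By (18), a small $c'>0$, independent of $\eta$ and $n$, ensures that $f\in\mathcal C$ and $f_0/2\le f\le2f_0$.

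*Some bandwidth is large*

Suppose that $h_j\lambda_j>\eta$ for some $j$. Then the spectrum of $\hat f_{\mathbf h}$ lies in $\{|t_j|\le\Omega_j/2\}$. Let $V_j=\Omega_j^{-1}\zeta\cos(\Omega_jx_j)$, so that $\|\partial_1\cdots\partial_dV_j\|_\infty\lesssim1$.

We have $|\mathcal F\hat f_{\mathbf h}|\lesssim\Lambda$, and $\mathcal F\zeta$ decreases rapidly. Hence $\langle\hat f_{\mathbf h},V_j\rangle=O(\Omega_j^{-p})$ for every $p$, uniformly in $\mathbf h$ and in the data. Integration by parts in $x_j$ gives

$$\langle f,V_j\rangle=\tfrac12c'\,\Omega_j^{-\alpha_j-1}\big(\|\zeta\|_2^2+O(1/\Omega_j)\big).$$

For small $\eta$, therefore,

$$\|\hat F_{\mathbf h}-F\|_Q\gtrsim|\langle\hat f_{\mathbf h}-f,V_j\rangle|\gtrsim\Omega_j^{-\alpha_j-1}\ge c_\eta n^{-\rho'}.$$

*All bandwidths are small*

Take a nonzero real $\vartheta\in C_c^\infty((-1/4,1/4))$ with $p$ vanishing moments, where $pu_j>1$ whenever $u_j>0$. Put $V(\mathbf x)=\prod_j\vartheta(\lambda_jx_j)$, $D_{\mathbf h}=(\hat f_{\mathbf h}-f)*V$ and $Q_0=[1/4,3/4]^d$. Since $\|\partial_1\cdots\partial_dV\|_1$ is constant,

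$$\|D_{\mathbf h}\|_{L^1(Q_0)}\lesssim\|\hat F_{\mathbf h}-F\|_Q.\tag{21}$$

Define $U$ by $\mathcal FU=r\,\mathcal FV$, and put

$$D_{\mathbf 0}=\frac1n\sum_iU(\cdot-\boldsymbol Y_i)-f*V,\qquad\sigma^2=\frac1n\prod_j\lambda_j^{2\beta_j-1}.$$

The process $D_{\mathbf 0}$ is centred, $\sigma\ge n^{-\rho'}$ and $n\sigma^2\to\infty$. Condition (2) gives

$$\|U\|_2^2\asymp n\sigma^2,\qquad\|x_jU\|_2^2\lesssim n\sigma^2,\qquad\|U\|_\infty^2\lesssim n\sigma^2\prod_j\lambda_j\le n^2\sigma^2.$$

In particular, a fixed compact set carries half of $\|U\|_2^2$. The density of $\boldsymbol Y_1$ is bounded above, and is bounded below on compact sets. Also $|f*V|\lesssim1$. Thus, uniformly on $Q_0$,

$$\mathrm ED_{\mathbf 0}(\mathbf x)^2\asymp\sigma^2,\qquad\mathrm ED_{\mathbf 0}(\mathbf x)^4\lesssim\sigma^4.$$

Hölder's inequality gives $\mathrm E\|D_{\mathbf 0}\|_{L^1(Q_0)}\gtrsim\sigma$. By the Paley-Zygmund inequality, there is $c_1>0$, independent of $\eta$, such that

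$$\mathrm P\big(\|D_{\mathbf 0}\|_{L^1(Q_0)}\ge c_1\sigma\big)\ge c_1.$$

For all $\mathbf h$ with $\max_jh_j\lambda_j\le\eta$, the Lipschitz property of $\varphi_K$ gives

$$\|D_{\mathbf h}-D_{\mathbf 0}\|_2^2\lesssim\eta^2\int\Big(\sum_j\frac{|t_j|}{\lambda_j}\Big)^2|\mathcal FV|^2\,|r\varphi_n|^2\,d\mathbf t.\tag{22}$$

Now $\mathrm E|r\varphi_n|^2\le|r|^2/n+|\mathcal Ff|^2$. The first term contributes $O(\sigma^2)$ to the expected integral.

For the second term, consider each of the $d+1$ summands of $f$. Since two of the $u_j$ are positive, there is a coordinate $j$ with $u_j>0$ in which the $p$th derivative of that summand is bounded in $L^2$, uniformly in $n$. Moreover,

$$\Big(\sum_{j'}|t_{j'}|/\lambda_{j'}\Big)|\mathcal FV(\mathbf t)|\lesssim|t_j/\lambda_j|^p.$$

So this term contributes $O(n^{-2})$.

By Markov's inequality, for small $\eta$, the bound in (22) is at most $(c_1\sigma/2)^2$ with probability at least $1-c_1/2$. With probability at least $c_1/2$, therefore, all these bandwidths satisfy $\|D_{\mathbf h}\|_{L^1(Q_0)}\ge c_1\sigma/2$. Inequality (21) completes the proof. □

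### 3.3. The Loss on the Whole Space

**Proposition 1.** *Let $d\ge2$ and let $\mathcal C$ be as in Theorem 2. For every error law, every $n$ and every estimator $\hat F$,*

$$\sup_{f\in\mathcal C}\mathrm E\|\hat F-F\|_{L^1(\mathbb R^d)}=\infty.$$

**Proof.** Let $p$ be the Cauchy density and $P$ its distribution function. Take a nonzero real $\zeta\in C_c^\infty(\mathbb R)$. For small $\eta>0$, the density

$$f_1(\mathbf x)=\big(p(x_1)+\eta\zeta'(x_1)\big)\prod_{j\ge2}p(x_j)$$

belongs to $\mathcal C$ and satisfies $f_0/2\le f_1\le2f_0$. The laws of the sample under $f_0$ and $f_1$ are therefore equivalent. The two distribution functions differ by $\eta\zeta(x_1)\prod_{j\ge2}P(x_j)$, which is not integrable. No estimator can be almost surely at a finite distance from both. □

**Remark 4.** The same two-point argument works with Gaussian factors, which have independent coordinates and light tails. So, for $d\ge2$, the upper bound in Theorem 1 of [13] cannot hold with the loss integrated over $\mathbb R^d$.

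## 4. Conclusion

Under condition (2), equation (4) gives the minimax exponent for $L^1$-deconvolution of a distribution function on a cube. The rates (5) are exact over large weighted Hölder and Sobolev balls, and adaptation costs only a constant factor. For independent error coordinates with two orders above $1/2$, no choice of bandwidths makes the integrated band-limited kernel estimator optimal.

Two questions remain open here: (i) the exact logarithmic factor over $\mathcal N$ when $m\ge1$ and $\rho<1/2$; (ii) whether projecting the kernel estimator onto distribution functions, as in [14], can improve on the bound of Theorem 3.
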